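\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{FlexGrad Revisited: \\ A One-Step Proof of the Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem for FlexGrad, the root-free adaptive method of Barros, Defazio and Guigues. The proof combines Taylor's formula for the cube of the norm with the AM--GM inequality for three numbers. Substituting one into the other cancels the only troublesome term, and what remains telescopes. There is no case analysis, the hypotheses are unchanged, and the constant drops from $14$ to $4$. The argument also covers the stabilized and coordinate-wise variants. As a separate consequence of the same two inequalities, we show that the iterates of the global method are bounded and that the irregularity factor in the original bound can be deleted.
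\end{abstract}

\section{Introduction}

Part of the appeal of AdaGrad \citep{adagrad} is that its guarantee can be checked in a few lines. This note provides an equally brief analysis for the FlexGrad method of \citet{flexgrad}. Given subgradients $g_k$ and weights $\lambda_k$, the method sets
\[
x_k=x_0-\widehat D\,\frac{\|s_k\|}{v_k}\,s_k,
\qquad
s_k=\sum_{i<k}\lambda_i g_i,
\qquad
v_k=\sum_{i<k}\lambda_i^2\|g_i\|^2 .
\]
Its step size can go up as well as down, which breaks the usual telescoping argument. Nevertheless, \citet[Theorem~1]{flexgrad} prove that the weighted average $\hat x_n$ of the iterates satisfies
\begin{equation}\label{eq:original}
f(\hat x_n)-f_*\le 14\widehat D(1+\rho_n)\frac{\sqrt{v_{n+1}}}{\sum_{k=0}^n\lambda_k},
\qquad
\rho_n:=\max_{1\le k\le n}\frac{\lambda_k^2\|g_k\|^2}{v_k}.
\end{equation}
We obtain this theorem by following the potential $\|s_k\|^3/(3v_k)$ through a single iteration.
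\begin{description}
\item[A Shorter Proof] We prove \eqref{eq:original}, with $4$ in place of $14$, from Taylor's formula and AM--GM. No result from the optimization literature is invoked.
\item[A Bound Without $\rho_n$] With one further argument, which the short proof does not need, we show that \eqref{eq:original} stays true when the factor $1+\rho_n$ is erased.
\end{description}

Section~\ref{sec:literature} describes the earlier proof and the sources of our techniques, and Section~\ref{sec:motivation} explains the idea. The results are stated in Section~\ref{sec:theory}. The complete proof of the main theorem is Appendix~\ref{app:main}, and the extensions are proved in Appendix~\ref{app:ext}.

\section{Related Work}\label{sec:literature}

The only earlier proof of \eqref{eq:original} that we know of is the original one, which rests on three lemmas \citep[Lemmas~1, 3 and~4]{flexgrad}. It passes to the scalar sequence $\|s_k\|$ and extracts a telescoping part through quadratic and cubic expansions. The remainder is controlled by splitting the iterations into two classes according to the size of $\|s_k\|$. This leaves two auxiliary sums, each with its own estimate. We owe two ingredients to that proof: its telescoping part is a multiple of our potential, and it uses inequality \eqref{eq:amgm} below, once, for the terminal term. Our observation is that \eqref{eq:amgm} can be applied at \emph{every} iteration, to the Taylor remainder. The scalar reduction, the expansions, the splitting and the auxiliary sums then all become unnecessary.

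Bounding regret by a Taylor expansion of a potential is a classical technique \citep{cbl}. In its primal form, FlexGrad is dual averaging \citep{nesterov} with the regularizer $\frac23\sqrt{v_k}\,\|y\|^{3/2}$ in the variable $y=(x_0-x)/\widehat D$. This function is not strongly convex on $\mathbb R^d$, so the general bounds of \citet{occ} and \citet{scalefree} do not apply as stated. Potentials in which the growth of $v_k$ offsets the curvature in $s_k$ are familiar from parameter-free learning \citep{kempka,mk} and from pathwise martingale inequalities \citep{bs}. The passage to increments of $\sqrt{v_k}$ is the standard device of \citet{auer}.

Our removal of $\rho_n$ borrows another known idea: the sign condition $\langle g_k,x_k-x_*\rangle\ge0$ can keep the iterates of an unconstrained method bounded. It is used for other algorithms by \citet{nesterov}, \citet{coherent} and \citet{dog}.

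\section{Motivation}\label{sec:motivation}

This section is informal, and the proofs do not rely on it. The FlexGrad update is the gradient of a potential:
\[
x_k=x_0-\widehat D\,\nabla_sP(s_k,v_k),\qquad P(s,v):=\frac{\|s\|^3}{3v}.
\]
A new weighted gradient $a$ moves $(s,v)$ to $(s+a,\,v+\|a\|^2)$. The first-order change $\langle\nabla_sP,a\rangle$ is exactly the term that appears in the regret, so only the second-order changes need a bound. For small $a$, the curvature in $s$ raises $P$ by at most about $\|s\|\,\|a\|^2/v$, and the growth of $v$ lowers it by about $P\,\|a\|^2/v$. Since AM--GM gives $\|s\|-P\le\frac23\sqrt v$, the net effect is at most about
\[
\bigl(\|s\|-P\bigr)\frac{\|a\|^2}{v}\le\frac23\,\frac{\|a\|^2}{\sqrt v}.
\]
The sum $s$ has disappeared, and the right-hand side is the usual AdaGrad term. To make this rigorous for $a$ of any size, it is enough to apply AM--GM at the \emph{end} of the step.

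\section{Convergence Theory}\label{sec:theory}

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, $x_*$ is a minimizer, $f_*=f(x_*)$, and the norm is Euclidean. Algorithm~\ref{algo} recalls the method. If $g_0=0$, then $x_0$ is optimal and the method stops, so we assume $g_0\ne0$. In the bounds, $g_n$ is any element of $\partial f(x_n)$.

\begin{algorithm}[h!]
\caption{FlexGrad \citep{flexgrad}}
\label{algo}
\begin{flushleft}
\textbf{Input:} $x_0\in\mathbb R^d$, \, weights $\lambda_0>0$ and $\lambda_1,\lambda_2,\ldots\ge0$, \, $\widehat D\ge\|x_0-x_*\|$ \\
$s_0=0$, \, $v_0=0$ \\
\textbf{for} $k=0,\dots,n-1$ \textbf{do} \\
\quad choose $g_k\in\partial f(x_k)$ \\
\quad $s_{k+1}=s_k+\lambda_kg_k$, \quad $v_{k+1}=v_k+\lambda_k^2\|g_k\|^2$ \\
\quad $x_{k+1}=x_0-\widehat D\,\|s_{k+1}\|\,s_{k+1}/v_{k+1}$ \\
\textbf{end for} \\
\textbf{Output:} $\hat x_n=\sum_{k=0}^n\lambda_kx_k\big/\sum_{k=0}^n\lambda_k$
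\end{flushleft}
\end{algorithm}

We begin with the main theorem of \citet{flexgrad}, with a smaller constant.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and let $\rho_n$ be as in \eqref{eq:original}. The output of Algorithm~\ref{algo} satisfies
\[
f(\hat x_n)-f_*\le4\widehat D(1+\rho_n)\frac{\sqrt{\sum_{k=0}^n\lambda_k^2\|g_k\|^2}}{\sum_{k=0}^n\lambda_k}.
\]
\end{theorem}

Convexity reduces the theorem to the following inequality about arbitrary vectors, applied with $a_k=\lambda_kg_k$.

\begin{lemma}\label{lem:key}
Let $n\ge0$ and $a_0,\dots,a_n\in\mathbb R^d$ with $a_0\ne0$. Put
\[
s_k=\sum_{i<k}a_i,\qquad v_k=\sum_{i<k}\|a_i\|^2,\qquad y_0=0,\qquad y_k=\frac{\|s_k\|\,s_k}{v_k}\quad(k\ge1).
\]
If $\rho\ge0$ and $v_{k+1}\le(1+\rho)v_k$ for $1\le k\le n$, then
\[
\|s_{n+1}\|-\sum_{k=0}^n\langle y_k,a_k\rangle\le4(1+\rho)\sqrt{v_{n+1}}.
\]
\end{lemma}

\begin{remark}
The proof never uses $v_0=0$. It therefore applies word for word to the stabilized method of \citet[Remark~1]{flexgrad}, in which a constant $c\ge0$ is added to every $v_k$, in the update as well as in the bound and in $\rho_n$.
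\end{remark}

Because the vectors in Lemma~\ref{lem:key} need not be subgradients, the lemma can also be used one coordinate at a time. Coordinate-wise FlexGrad takes a vector $\vec D$ with $\vec D_j\ge|x_{0,j}-x_{*,j}|$ and sets
\[
x_{k,j}=x_{0,j}-\vec D_j\frac{|s_{k,j}|\,s_{k,j}}{v_{k,j}},
\qquad
v_{k,j}=\sum_{i<k}\lambda_i^2g_{i,j}^2,
\]
where $0/0=0$. We recover Theorem~3 of \citet{flexgrad}, again with $4$ in place of $14$.

\begin{theorem}\label{thm:coord}
Let $n\ge1$, and let $\bar\rho_n$ be the largest of the ratios $\lambda_k^2g_{k,j}^2/v_{k,j}$ with $1\le k\le n$, $1\le j\le d$ and $v_{k,j}>0$. The weighted average $\hat x_n$ of the coordinate-wise iterates satisfies
\[
f(\hat x_n)-f_*\le4\|\vec D\|(1+\bar\rho_n)\frac{\sqrt{\sum_{k=0}^n\lambda_k^2\|g_k\|^2}}{\sum_{k=0}^n\lambda_k}.
\]
\end{theorem}

For arbitrary vectors, the linear dependence on $\rho$ in Lemma~\ref{lem:key} is unavoidable. Take $d=1$, $a_0=\dots=a_{n-1}=1$ and $a_n=-n$. Then $y_k=k$ for $k\le n$, $v_{n+1}=n(n+1)$, and we may take $\rho=n$. The left-hand side equals $n(n+1)/2\ge\frac12\rho\sqrt{v_{n+1}}$. In this example, however, the iterates travel arbitrarily far from $x_0$. Our last result shows that the subgradients of a convex function cannot drive the global method in this way.

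\begin{theorem}\label{thm:free}
The iterates of Algorithm~\ref{algo} satisfy $\|x_k-x_0\|\le9\widehat D$, and for all $n\ge1$,
\[
f(\hat x_n)-f_*\le14\widehat D\,\frac{\sqrt{\sum_{k=0}^n\lambda_k^2\|g_k\|^2}}{\sum_{k=0}^n\lambda_k}.
\]
\end{theorem}

For instance, suppose that $f$ is Lipschitz and $\lambda_k\asymp k^\alpha$ with $\alpha>-\frac12$. The numerator is $\mathcal O(n^{\alpha+1/2})$ and the denominator is of order $n^{\alpha+1}$, so the error is $\mathcal O(n^{-1/2})$. When $\alpha>0$, Theorem~2 of \citet{flexgrad} gives this rate provided that $\sqrt k\,\|g_k\|$ is bounded away from zero. That condition can now be dropped.

\section{Conclusion}

The convergence of FlexGrad comes down to one cancellation: the growth of the denominator pays for the curvature of the cubic potential, up to an ordinary AdaGrad term. Our results have some limits. We have not optimized the constants. Theorem~\ref{thm:free} uses the sign of $\langle g_k,x_k-x_*\rangle$, which is not available for single coordinates, so we leave open whether $\bar\rho_n$ can be removed from Theorem~\ref{thm:coord}. We also do not address the exponential-moving-average variants of the method.

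\appendix

\section{Proofs}

\subsection{The Main Theorem}\label{app:main}

We first prove the lemma, by bounding the change of the potential over one step.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $P_0=0$ and $P_k=\|s_k\|^3/(3v_k)$ for $k\ge1$. AM--GM for the three numbers $3P_k$, $\sqrt{v_k}$, $\sqrt{v_k}$ gives
\begin{equation}\label{eq:amgm}
\|s_k\|\le P_k+\tfrac23\sqrt{v_k}.
\end{equation}
The function $s\mapsto\|s\|^3/3$ is $C^2$. Its gradient is $\|s\|s$, and its Hessian $\|s\|I+ss^\top/\|s\|$ (zero at the origin) has norm $2\|s\|$. So Taylor's formula gives a point $\xi_k$ on the segment $[s_k,s_{k+1}]$ with
\begin{equation}\label{eq:taylor}
v_{k+1}P_{k+1}\le v_k\bigl(P_k+\langle y_k,a_k\rangle\bigr)+\|a_k\|^2\|\xi_k\|.
\end{equation}
By \eqref{eq:amgm} at index $k+1$,
\[
\|\xi_k\|\le\|s_{k+1}\|+\|a_k\|\le P_{k+1}+\tfrac53\sqrt{v_{k+1}}.
\]
Substitute this into \eqref{eq:taylor}. Since $\|a_k\|^2=v_{k+1}-v_k$, the term $v_{k+1}P_{k+1}$ cancels. Dividing by $v_k$, for $1\le k\le n$, leaves
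\[
P_{k+1}-P_k-\langle y_k,a_k\rangle
\le\frac53\,\frac{v_{k+1}}{v_k}\cdot\frac{v_{k+1}-v_k}{\sqrt{v_{k+1}}}
\le\frac{10}3(1+\rho)\bigl(\sqrt{v_{k+1}}-\sqrt{v_k}\bigr).
\]
Summing, and using $y_0=0$ and $P_1\le\frac13\sqrt{v_1}$, we get
\[
P_{n+1}-\sum_{k=0}^n\langle y_k,a_k\rangle\le\frac{10}3(1+\rho)\sqrt{v_{n+1}}.
\]
Adding \eqref{eq:amgm} at index $n+1$ proves the lemma.
\end{proof}

The theorem now follows from convexity.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a_k=\lambda_kg_k$, so that $x_k=x_0-\widehat Dy_k$. By Jensen's inequality, the subgradient inequality and $\|x_0-x_*\|\le\widehat D$,
\begin{equation}\label{eq:convex}
\Bigl(\sum_{k=0}^n\lambda_k\Bigr)\bigl(f(\hat x_n)-f_*\bigr)
\le\sum_{k=0}^n\langle a_k,x_k-x_*\rangle
\le\widehat D\Bigl(\|s_{n+1}\|-\sum_{k=0}^n\langle y_k,a_k\rangle\Bigr).
\end{equation}
Apply Lemma~\ref{lem:key} with $\rho=\rho_n$.
\end{proof}

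\subsection{Extensions}\label{app:ext}

Nothing below is needed for Theorem~\ref{thm:main}. We keep the notation $a_k=\lambda_kg_k$. The coordinate-wise bound uses the lemma in dimension one.

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Fix $j$. Leading zeros of the sequence $(a_{k,j})_{k=0}^n$ contribute nothing to the sums below, so we discard them. Lemma~\ref{lem:key}, applied to the remaining terms with $\rho=\bar\rho_n$, gives
\[
\sum_{k=0}^na_{k,j}(x_{k,j}-x_{*,j})
\le\vec D_j\Bigl(|s_{n+1,j}|-\sum_{k=0}^n\frac{|s_{k,j}|\,s_{k,j}}{v_{k,j}}\,a_{k,j}\Bigr)
\le4\vec D_j(1+\bar\rho_n)\sqrt{v_{n+1,j}}.
\]
If no terms remain, all three expressions are zero. Sum over $j$ and use the first inequality in \eqref{eq:convex}, which holds for any iterates. The result follows from the Cauchy--Schwarz bound $\sum_j\vec D_j\sqrt{v_{n+1,j}}\le\|\vec D\|\bigl(\sum_{k=0}^n\|a_k\|^2\bigr)^{1/2}$.
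\end{proof}

To remove $\rho_n$, we use \eqref{eq:taylor} twice. Summing it as it stands bounds the iterates, and this bound then lets us divide it by $v_{k+1}$ instead of $v_k$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If $\widehat D=0$, every iterate equals $x_*$. Otherwise put $w=(x_0-x_*)/\widehat D$, so that $\|w\|\le1$. Note that \eqref{eq:amgm} and \eqref{eq:taylor} hold for all $k\ge0$.

\emph{Bounded iterates.} Since $0\le\langle a_k,x_k-x_*\rangle=\widehat D\langle a_k,w-y_k\rangle$, inequality \eqref{eq:taylor} gives
\[
\tfrac13\|s_{k+1}\|^3-\tfrac13\|s_k\|^3\le\langle w,v_ka_k\rangle+\|a_k\|^2\|\xi_k\|.
\]
Fix $\ell\ge1$, let $U=\max_{i\le\ell}\|s_i\|>0$, and choose $m\le\ell$ with $\|s_m\|=U$. Then $\|\xi_k\|\le U$ for $k<m$. Also, exchanging the order of summation,
\[
\Bigl\|\sum_{k<m}v_ka_k\Bigr\|=\Bigl\|\sum_{i<m}\|a_i\|^2(s_m-s_{i+1})\Bigr\|\le2Uv_m .
\]
Summing the previous inequality over $k<m$ therefore yields $U^3/3\le3Uv_m$. Hence $\|s_\ell\|^2\le U^2\le9v_m\le9v_\ell$. This says that $\|y_\ell\|\le9$, that is, $\|x_\ell-x_0\|\le9\widehat D$.

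\emph{The rate.} Let $e_k=P_{k+1}-P_k-\langle y_k,a_k\rangle$. Subtract $v_{k+1}(P_k+\langle y_k,a_k\rangle)$ from both sides of \eqref{eq:taylor} and use $\|\xi_k\|\le\|s_k\|+\|a_k\|$ to get
\[
v_{k+1}e_k\le\|a_k\|^2\Bigl[\|s_k\|-P_k+(1+\|y_k\|)\|a_k\|\Bigr].
\]
If $\|y_k\|\le3$, then \eqref{eq:amgm} bounds the bracket by $\frac{14}3\sqrt{v_{k+1}}$, and so $e_k\le\frac{28}3(\sqrt{v_{k+1}}-\sqrt{v_k})$. If $3<\|y_k\|\le9$, then $P_k=\|s_k\|\,\|y_k\|/3\ge\|s_k\|$, so the bracket is at most $10\|a_k\|$. In that case, with $t=\sqrt{v_k/v_{k+1}}$,
\[
e_k\le\frac{10\|a_k\|^3}{v_{k+1}}=10(1+t)\sqrt{1-t^2}\,\bigl(\sqrt{v_{k+1}}-\sqrt{v_k}\bigr).
\]
On $[0,1]$, the function $(1+t)\sqrt{1-t^2}$ is largest at $t=\frac12$, where it equals $3\sqrt3/4<\frac43$. In both cases, then, $e_k\le\frac{40}3(\sqrt{v_{k+1}}-\sqrt{v_k})$. Summing over $0\le k\le n$ and adding \eqref{eq:amgm} at index $n+1$ gives
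\[
\|s_{n+1}\|-\sum_{k=0}^n\langle y_k,a_k\rangle\le\Bigl(\frac{40}3+\frac23\Bigr)\sqrt{v_{n+1}}=14\sqrt{v_{n+1}},
\]
and \eqref{eq:convex} completes the proof.
\end{proof}

\end{document}
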